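# Exchange-Repairs beyond Weak Acyclicity: Uniform DLP-Rewritings and Polynomial-Size Universal Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

When a source instance has no solution with respect to a schema mapping, target queries can still be answered by considering the maximal parts of the source that do have one. Ten Cate, Halpert, and Kolaitis introduced these exchange-repair certain answers (XR-certain answers). They proved that, if the target tgds are weakly acyclic, the answers can be obtained from the stable models of a disjunctive logic program (DLP). We determine how far this result extends. Call a DLP a *uniform rewriting* if it serves all unions of conjunctive queries at once, a query being changed only by renaming its relations and replacing each variable with a tuple of fixed length.

Our main result is that a schema mapping specified by arbitrary tgds and egds has a uniform rewriting if and only if every source instance that has a solution has a universal solution of polynomial size. The program is constructed in polynomial time from the mapping and the exponent, given in unary. If every source instance has a finite chase that creates polynomially many nulls, then disjunction is not needed. In particular, weakly acyclic mappings have disjunction-free uniform rewritings of singly exponential size, and uniform rewritings cannot avoid exponential size. In general, disjunction is needed unless NP = coNP: we exhibit a mapping whose universal solutions need only linearly many nulls, and a Boolean conjunctive query whose XR-certain answers are $\Pi_2^p$-complete in data complexity.

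## 1 Introduction and Summary of Contributions

In data exchange, a schema mapping $\mathcal M=(\mathbf S,\mathbf T,\Sigma_{st},\Sigma_t)$ describes which instances over a target schema $\mathbf T$ are acceptable translations, or *solutions*, of an instance over a source schema $\mathbf S$ [3]. Conflicts in the source may leave no solution at all. Ten Cate, Halpert, and Kolaitis [1] proposed to repair the source in that event. A tuple is an *XR-certain answer* if it is a certain answer for every maximal sub-instance of the source that has a solution.

The main theorem of [1] reduces XR-certain answers to reasoning over the stable models of a DLP, assuming that the target tgds are weakly acyclic. Its proof names each null by a Skolem term of bounded depth, and thereby obtains a mapping without existential quantifiers. The assumption already fails for the following mapping, which says that every employee has a unique head, who is his or her own head:

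$$\begin{aligned}
\Sigma_{st}:\quad & \mathrm{Staff}(x)\to \mathrm{Emp}(x),\\
& \mathrm{Reports}(x,y)\to \mathrm{Emp}(x)\wedge \mathrm{Emp}(y)\wedge \mathrm{Head}(x,y);\\
\Sigma_t:\quad & \mathrm{Emp}(x)\to\exists y\,(\mathrm{Head}(x,y)\wedge \mathrm{Emp}(y)),\\
& \mathrm{Head}(x,y)\wedge \mathrm{Head}(x,z)\to y=z,\\
& \mathrm{Head}(x,y)\wedge \mathrm{Head}(y,z)\to y=z.
\end{aligned}$$

The instance $\{\mathrm{Reports}(ann,bob),\mathrm{Reports}(bob,cy)\}$ has no solution, and the only XR-certain answer of $\mathrm{Emp}(x)$ on it is $bob$. Whenever a solution does exist, there is a universal one with at most one null per employee. We show that rewritability depends on exactly this kind of size bound.

### 1.1 Summary of Contributions

Section 3 defines *uniform rewritings*, in which one program serves all unions of conjunctive queries and nulls are named by tuples of fixed length. The main result (Theorem 3.3) is that a mapping specified by arbitrary tgds and egds has a uniform rewriting if and only if its solvable source instances have universal solutions of polynomial size. Neither acyclicity nor any bound on the chase is assumed. Section 4 constructs the program, and Section 5 proves the converse.

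Section 6 examines the role of disjunction. For uniform rewritings that also exhibit the source repairs, disjunction can be removed exactly when the existence of solutions is in coNP (Theorem 6.1). For weakly acyclic mappings this strengthens the conclusion of [1]: we obtain a disjunction-free program of singly exponential size, where [1] gives a disjunctive program of doubly exponential size. An exponential lower bound for uniform rewritings follows from the main result.

Finally, we construct a mapping whose universal solutions need only linearly many nulls, but for which the existence of solutions is NP-complete and the XR-certain answers are $\Pi_2^p$-complete (Theorem 6.5). Hence, unless NP = coNP, the main result cannot be obtained by a reduction to GAV or weakly acyclic mappings.

## 2 Preliminaries

We recall the notions that we need and refer to [1, 3, 6] for further background.

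### 2.1 Instances and Homomorphisms

Relation symbols of $\mathbf S$ and $\mathbf T$ have positive arity. An *instance* is a finite set of facts whose *values* are constants or nulls, and $\mathrm{adom}(I)$ is the set of values of $I$. Source instances contain no nulls. For a source instance $I$, we write $n=|\mathrm{adom}(I)|$ throughout. A *homomorphism* is a map on values that preserves facts and fixes constants.

A UCQ is a union of conjunctive queries with the same free variables, each of which occurs in every disjunct. Queries and dependencies contain no constants.

### 2.2 Schema Mappings and the Chase

A *tgd* has the form $\phi(\mathbf x)\to\exists\mathbf y\,\psi(\mathbf x,\mathbf y)$, and an *egd* has the form $\phi(\mathbf x)\to x_i=x_j$. Here $\phi$ and $\psi$ are nonempty conjunctions of relational atoms, all of $\mathbf x$ occurs in $\phi$, and all of $\mathbf y$ occurs in $\psi$. The *frontier* of a tgd consists of the variables shared by $\phi$ and $\psi$. Unless stated otherwise, in a schema mapping $\mathcal M$ the set $\Sigma_{st}$ is a finite set of source-to-target (s-t) tgds and $\Sigma_t$ is an arbitrary finite set of target tgds and egds.

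A *solution* for $I$ is a target instance $J$ with $(I,J)\models\Sigma_{st}\cup\Sigma_t$. It is *universal* if it has a homomorphism to every solution. We call $I$ *solvable* if it has a solution. The set $\mathrm{certain}(q,I,\mathcal M)$ is the intersection of $q(J)$ over all solutions $J$. Values outside $\mathrm{adom}(I)$ can be renamed in any solution, so the constants of a universal solution lie in $\mathrm{adom}(I)$.

A *chase step* treats one violation of a dependency. For a tgd, it adds the head with fresh nulls. For an egd, it replaces a null everywhere by the value to which it is equated, or *fails* if two distinct constants are equated. A *finite chase* is a sequence of steps that ends in failure or with no violation left. In the first case there is no solution, and in the second the result is a universal solution [3].

The *dependency graph* of a set of tgds has the positions of the relation symbols as nodes. From each body position of a frontier variable $x$, there is an edge to each head position of $x$ and a *special* edge to each head position of an existential variable of the same tgd. The set is *weakly acyclic* if no cycle contains a special edge. The *rank* of a position is then the largest number of special edges on a path ending there. A mapping is weakly acyclic if its target tgds are, and its rank is the largest rank of a position.

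### 2.3 Exchange-Repairs

A *source repair* of $I$ is a maximal solvable sub-instance of $I$. An *XR-solution* is a pair $(I',J)$, where $I'$ is a source repair and $J$ is a solution for $I'$. The set $\text{XR-certain}(q,I,\mathcal M)$ is the intersection of $q(J)$ over all XR-solutions [1].

The empty instance is solvable, and so is every sub-instance of a solvable instance. Hence source repairs exist, and a solvable $I'\subseteq I$ is a source repair if and only if $I'\cup\{t\}$ is unsolvable for every $t\in I\setminus I'$. On solvable instances, the XR-certain answers are the certain answers.

### 2.4 Disjunctive Logic Programs

A DLP $\Pi$ is a finite set of function-free rules
$$\alpha_1\vee\dots\vee\alpha_i\leftarrow\beta_1,\dots,\beta_j,\neg\gamma_1,\dots,\neg\gamma_h,$$
whose bodies may also contain $=$ and $\ne$. A rule with $i=0$ is a *constraint*. The program is *disjunction-free* if always $i\le1$. It may mention reserved constants, such as $0$ and $1$, that occur in no source instance. The rules of $\Pi\cup I$ are grounded over these constants and $\mathrm{adom}(I)$.

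A set $N$ of facts is a *stable model* if it is a minimal model of the ground program obtained by deleting the rules with some $\gamma$ in $N$ and dropping the remaining negated atoms. Constraints only discard the stable models that satisfy their bodies. We use the splitting theorem [7]: if no relation symbol in a head of $\Pi_2$ occurs in $\Pi_1$, then the stable models of $\Pi_1\cup\Pi_2$ are those of $\Pi_2\cup N$, as $N$ ranges over the stable models of $\Pi_1$.

To *guess* a subset $R$ of a previously defined relation $B$ is to add the rules
$$R(\mathbf x)\leftarrow B(\mathbf x),\neg\bar R(\mathbf x),\qquad \bar R(\mathbf x)\leftarrow B(\mathbf x),\neg R(\mathbf x).$$
In the stable models, $R$ ranges over all subsets of $B$, and $\bar R$ is its complement in $B$.

## 3 Framework and Related Work

### 3.1 Uniform Rewritings

Fix $\ell\ge1$. For each $T\in\mathbf T$, let $T^\sharp$ be a relation symbol whose arity is $\ell$ times that of $T$. For a variable or constant $x$, let $\hat x$ be the $\ell$-tuple $(x,\dots,x)$. For a UCQ $q$ over $\mathbf T$, obtain $q^\sharp$ by replacing each $T$ with $T^\sharp$, each free variable $x$ with $\hat x$, and each quantified variable with its own $\ell$-tuple of quantified variables.

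**Definition 3.1.** A DLP $\Pi$ is a *uniform rewriting* of $\mathcal M$ of *dimension* $\ell$ if, for every source instance $I$, every UCQ $q$ over $\mathbf T$, and every tuple $\mathbf a$ over $\mathrm{adom}(I)$,
$$\mathbf a\in\text{XR-certain}(q,I,\mathcal M)\iff \mathbf a\in q^\sharp(N)\text{ for all stable models $N$ of }\Pi\cup I.$$
It *exhibits repairs* if it has relations $S^{in}$, for $S\in\mathbf S$, whose contents range over exactly the source repairs of $I$ as $N$ ranges over the stable models.

All XR-certain answers are tuples over $\mathrm{adom}(I)$, so the restriction on $\mathbf a$ loses nothing.

The definition abstracts the construction in [1]. There, too, the program is independent of the query and serves all UCQs. For GAV constraints the query is left unchanged, which corresponds to dimension one. In general, nulls are named by Skolem terms of bounded depth, and such terms can be packed into tuples of fixed length.

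Given $I$, the $T^\sharp$-facts of a set $N$ *encode* a target instance $J_N$. A tuple $\hat a$ with $a\in\mathrm{adom}(I)$ is read as the constant $a$, and every other $\ell$-tuple as a null of its own. For tuples $\mathbf a$ over $\mathrm{adom}(I)$, we have
$$\mathbf a\in q^\sharp(N)\iff\mathbf a\in q(J_N).\tag{1}$$

**Definition 3.2.** Let $k\ge1$. A schema mapping is *$k$-bounded* if every solvable source instance has a universal solution with at most $(n+2)^k$ nulls. It is *polynomially bounded* if it is $k$-bounded for some $k$.

Since the schemas are fixed, a mapping is polynomially bounded exactly when its solvable instances have universal solutions of polynomial size.

**Theorem 3.3.** *A schema mapping $\mathcal M$ specified by s-t tgds, target tgds, and target egds has a uniform rewriting if and only if it is polynomially bounded. More precisely:*

1. *From $\mathcal M$ and a number $k$ in unary, one can construct in polynomial time a DLP which, if $\mathcal M$ is $k$-bounded, is a uniform rewriting of dimension $k+1$ that exhibits repairs.*
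2. *If $\mathcal M$ has a uniform rewriting of dimension $\ell$ with $c$ reserved constants, then every solvable source instance has a universal solution with at most $(n+c)^\ell$ values.*

The proof occupies Sections 4 and 5.

### 3.2 Related Work

The closest result is the main theorem of [1]. Its practical development in [2] also concerns weakly acyclic mappings, as do the logic programs of Calautti et al. [17] for a different data exchange semantics. XR-certain answers correspond to the AR-semantics of ontology-based data access [1]. The complexity of that semantics for existential rules is studied in [18], and recent encodings of prioritized variants appear in [19].

Several results go beyond weak acyclicity for ordinary certain answers. Marnette [10] showed that a Skolem chase that terminates on all instances has polynomial size. Krötzsch and Rudolph [11] eliminated existential variables from jointly acyclic tgds, without egds, by widening relations. Further criteria that guarantee a polynomial chase are given in [15]. Tgds with a terminating Skolem chase are no more expressive than weakly acyclic tgds or Datalog [12, 13]. The terminating standard chase is more expressive [13, 14], and those papers reach high data complexity by building very large instances. In Theorem 6.5, by contrast, small universal solutions always exist.

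Our programs use standard devices: the saturation technique of Eiter and Gottlob [5], and the guessing of a linear order as in Eiter, Gottlob, and Mannila [6]. DLPs capture $\Pi_2^p$ [6], and disjunction-free programs capture coNP [9]. For a single fixed query, the existence of *some* program therefore follows from a complexity upper bound. What we add is the exact condition for uniform rewritability, explicit programs with upper and lower size bounds, and the proof that this class of mappings reaches $\Pi_2^p$.

Uniformity matters for the converse. If the query may be transformed arbitrarily, then rewritings can exist even without finite universal solutions, as with the Datalog rewritings of guarded tgds [16].

## 4 DLP-Rewritability

We prove part 1 of Theorem 3.3. The program does not simulate the chase, which need not be short. It guesses a sub-instance and a small solution for it, and verifies that restoring any deleted fact rules out all small solutions.

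Let $\ell=k+1$ and $D=\mathrm{adom}(I)\cup\{0,1\}$. Call a target instance *encodable* if it is encoded by relations $T^\sharp$ over $D$. There are $(n+2)^k$ tuples in $D^\ell$ that begin with $0$, and all are read as nulls. Consequently:

> **(E)** If $\mathcal M$ is $k$-bounded, then every solvable sub-instance of $I$ has an encodable universal solution.

Translate each dependency by replacing every $T$ with $T^\sharp$ and treating the variables as follows.

- In a target dependency, replace each variable with an $\ell$-tuple of variables, and read equality coordinatewise.
- In an s-t tgd, keep the body. In the head, replace each frontier variable $x$ with $\hat x$ and each existential variable with an $\ell$-tuple of variables.

Let $\Phi$ be the conjunction of the translations. A structure with universe $D$, source relations $I'\subseteq I$, and relations $T^\sharp$ satisfies $\Phi$ if and only if these relations encode a solution for $I'$.

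### 4.1 Evaluating a Sentence by Positive Rules

Assume that $\mathrm{Dom}$ holds $D$ and that $\mathrm{First}$, $\mathrm{Next}$, $\mathrm{Last}$ describe a linear order of $D$. Let $\chi$ be a first-order sentence in negation normal form, and let $\mathbf z$ be a possibly empty tuple of parameter variables. For each relation symbol $R$ of $\chi$, let $R^+$ and $R^-$ be symbols with additional arguments $\mathbf z$.

**Lemma 4.1.** *One can construct in polynomial time a set of rules without disjunction or negated atoms, with fresh head symbols including $P_\chi$, that has the following property. Let $\mathbf c$ be a tuple over $D$ such that each $R^-(\mathbf c,\cdot)$ is the complement of $R^+(\mathbf c,\cdot)$ over $D$. Then $P_\chi(\mathbf c)$ is derived if and only if the structure on $D$ with the relations $R^+(\mathbf c,\cdot)$ satisfies $\chi$. The symbol $R^-$ is used only if $R$ occurs negated in $\chi$.*

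*Proof.* Introduce $P_\theta(\mathbf z,\mathbf x)$ for each subformula $\theta$ with free variables $\mathbf x$, and restrict all variables to $\mathrm{Dom}$. For a literal, the body of the defining rule is the corresponding $R^+$-atom, $R^-$-atom, equality, or inequality. Conjunction, disjunction, and existential quantification are defined by a join, a pair of rules, and a projection. For $\theta=\forall y\,\eta$, use
$$\begin{aligned}
Q_\theta(\mathbf z,\mathbf x,y)&\leftarrow \mathrm{First}(y),\,P_\eta(\mathbf z,\mathbf x,y),\\
Q_\theta(\mathbf z,\mathbf x,y')&\leftarrow Q_\theta(\mathbf z,\mathbf x,y),\,\mathrm{Next}(y,y'),\,P_\eta(\mathbf z,\mathbf x,y'),\\
P_\theta(\mathbf z,\mathbf x)&\leftarrow Q_\theta(\mathbf z,\mathbf x,y),\,\mathrm{Last}(y).
\end{aligned}$$
Thus $Q_\theta$ is derived at $y$ exactly when $P_\eta$ is derived at all elements up to $y$. The claim follows by induction on $\theta$. ∎

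### 4.2 The Program

The *first part* of the program consists of five groups of rules, none of which is disjunctive.

1. Define $\mathrm{Adom}$ as $\mathrm{adom}(I)$ and $\mathrm{Dom}$ as $D$.
2. Guess a binary relation on $D$, and force it by constraints to be a strict linear order. Define $\mathrm{First}$, $\mathrm{Next}$, $\mathrm{Last}$ from it by stratified negation.
3. For each $S\in\mathbf S$, guess $S^{in}\subseteq S$, with complement $S^{out}$. For each $T\in\mathbf T$, guess $T^\sharp$ over $D$.
4. Add the rules of Lemma 4.1 for $\neg\Phi$ on the guessed relations, without parameters, and the constraint $\leftarrow P_{\neg\Phi}$.
5. For all $R,S\in\mathbf S$, add
$$R_S(\mathbf z,\mathbf x)\leftarrow S^{out}(\mathbf z),R^{in}(\mathbf x),\qquad S_S(\mathbf z,\mathbf z)\leftarrow S^{out}(\mathbf z).$$

By splitting, a stable model of the first part amounts to a linear order of $D$, a sub-instance $I'\subseteq I$, and an encoded solution for $I'$. For a deleted fact $t=S(\mathbf c)$, the relations $R_S(\mathbf c,\cdot)$ hold the instance $I'\cup\{t\}$.

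The *second part* contains the following for each $S\in\mathbf S$. It has a fresh copy of the rules of Lemma 4.1 for $\neg\Phi$, with parameters $\mathbf z$ and with $S^{out}(\mathbf z)$ added to each body. These rules read the source relations, which occur only positively in $\neg\Phi$, from the $R_S$. They read each $T^\sharp$ from new relations $T_S^+$ and $T_S^-$. We call their output $\mathrm{Bad}_S(\mathbf z)$. In addition, for each $T\in\mathbf T$ there are the rules
$$\begin{aligned}
T_S^+(\mathbf z,\mathbf u)\vee T_S^-(\mathbf z,\mathbf u)&\leftarrow S^{out}(\mathbf z),\mathrm{Dom}(\mathbf u),\\
T_S^+(\mathbf z,\mathbf u)&\leftarrow \mathrm{Bad}_S(\mathbf z),\mathrm{Dom}(\mathbf u),\\
T_S^-(\mathbf z,\mathbf u)&\leftarrow \mathrm{Bad}_S(\mathbf z),\mathrm{Dom}(\mathbf u),
\end{aligned}$$
where $\mathrm{Dom}(\mathbf u)$ restricts every variable of $\mathbf u$ to $D$. Finally, there is the constraint $\leftarrow S^{out}(\mathbf z),\neg\mathrm{Bad}_S(\mathbf z)$.

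The whole program can be written down in time polynomial in $|\mathcal M|+k$.

**Lemma 4.2.** *A stable model of the first part, with sub-instance $I'$, extends to a stable model of the whole program if and only if no instance $I'\cup\{t\}$ with $t\in I\setminus I'$ has an encodable solution.*

*Proof.* Apart from its constraints, the second part has no negated atoms. By splitting, the extensions are therefore its minimal models over the given stable model that satisfy the constraints. Ground rules for different deleted facts share no atoms outside the first part, so we may consider each $t=S(\mathbf c)$ separately.

Call a set of atoms a *choice* if it consists of exactly one of $T_S^+(\mathbf c,\mathbf u)$ and $T_S^-(\mathbf c,\mathbf u)$ for every $T$ and $\mathbf u$. Every model contains a choice.

Suppose that $I'\cup\{t\}$ has no encodable solution. By Lemma 4.1, $\mathrm{Bad}_S(\mathbf c)$ is derived from every choice. It therefore belongs to every model, and in particular to every minimal one.

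Suppose instead that some choice encodes a solution. Its closure under the rules of Lemma 4.1 omits $\mathrm{Bad}_S(\mathbf c)$, and hence is a model $N_0$ of the rules for $t$ other than the constraint. Any model containing $\mathrm{Bad}_S(\mathbf c)$ contains all atoms $T_S^\pm(\mathbf c,\mathbf u)$, so it properly contains $N_0$. Thus no minimal model satisfies the constraint. ∎

*Proof of Theorem 3.3, part 1.* Let $\mathcal M$ be $k$-bounded. By (E), the condition in Lemma 4.2 says that $I'$ is a source repair. Hence the pairs $(I',J_N)$ given by stable models are exactly the XR-solutions with an encodable target. By (E) again, every source repair occurs in such a pair together with a universal solution. In particular, the program exhibits repairs.

An XR-certain answer thus belongs to every $q(J_N)$. Conversely, let $\mathbf a$ be a tuple over $\mathrm{adom}(I)$ that belongs to every $q(J_N)$, and let $(I',J)$ be an XR-solution. Some $J_N$ is universal for $I'$ and so has a homomorphism to $J$. Therefore $\mathbf a\in q(J)$. Now apply (1). ∎

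## 5 From Rewritings to Universal Solutions

Fagin et al. [3] showed that a solution that yields the certain answers of all conjunctive queries is universal. A uniform rewriting gives us less: it provides a family of instances, none of which is known to be a solution. We first select one member by a product argument. We then show that its core is a solution, by a retraction argument in the spirit of [4].

### 5.1 Families That Determine the Certain Answers

**Lemma 5.1.** *Let $I$ be solvable, and let $\mathcal F$ be a finite nonempty set of target instances, each with at most $s$ values. Suppose that, for every UCQ $q$ and every tuple $\mathbf a$ over $\mathrm{adom}(I)$,*
$$\mathbf a\in\mathrm{certain}(q,I,\mathcal M)\iff\mathbf a\in q(K)\text{ for all }K\in\mathcal F.$$
*Then $I$ has a universal solution with at most $s$ values.*

*Proof.* Let $A$ be the set of constants assigned to a frontier variable by some match in $I$ of the body of an s-t tgd. Let $\mathbf a$ enumerate $A$. Every solution contains all elements of $A$. Since "$x$ occurs in some fact" is a UCQ, so does every member of $\mathcal F$.

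For instances containing $A$, an *$A$-map* is a fact-preserving map that fixes $A$. Write $K\to K'$ if there is an $A$-map from $K$ to $K'$. For nonempty $K$, let $q_K$ be the conjunction of the facts of $K$, with the elements of $A$ turned into free variables and all other values into quantified variables. Then $\mathbf a\in q_K(K')$ if and only if $K\to K'$. The hypothesis gives the following, which is trivial for empty $K$:

> (∗) If $K\to J$ for every solution $J$, then $K\to K'$ for every $K'\in\mathcal F$.

*Claim 1: Some $K\in\mathcal F$ has an $A$-map to every solution.*

Otherwise, all members of $\mathcal F$ are nonempty, and for each $K\in\mathcal F$ we can choose a solution $J_K$ with $K\not\to J_K$. Let $P$ be the direct product of the $J_K$. Identify $(a,\dots,a)$ with $a$ for $a\in A$, and regard all other values of $P$ as nulls.

The instance $P$ is a solution. Indeed, witnesses for tgds can be chosen coordinatewise, the frontier values of s-t tgds lie in $A$, and egds hold coordinatewise. The projections are $A$-maps, so $K\not\to P$ for all $K\in\mathcal F$. The UCQ $\bigvee_{K\in\mathcal F}q_K$ therefore returns $\mathbf a$ on every member of $\mathcal F$, but not on $P$. This contradicts the hypothesis.

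Fix $K$ as in Claim 1, and rename its values outside $A$ to nulls. Let $U\subseteq K$ have the fewest facts subject to $K\to U$. Every $A$-map from $U$ to itself is onto, by minimality, and hence is an automorphism. Also, $U\to J$ for every solution $J$.

*Claim 2: $U$ is a solution for $I$.*

Suppose that $(I,U)$ violates a dependency, and apply the corresponding chase step. The step does not fail. If it did, an egd would equate two distinct elements of $A$, and an $A$-map would carry this violation into a solution.

Let $U'$ be the result of the step. Let $e:U\to U'$ be the inclusion in the case of a tgd, and the identification map in the case of an egd. Every solution satisfies the dependency, so every $A$-map from $U$ to a solution factors through $e$. By (∗), we have $U'\to K\to U$. Let $g:U'\to U$ be an $A$-map. Then $g\circ e$ is an automorphism of $U$.

For an egd this is impossible, since $e$ is not injective. For a tgd, $(g\circ e)^{-1}\circ g$ maps $U'$ to $U$ and is the identity on $U$. It sends the new nulls to witnesses in $U$, so there was no violation. This proves Claim 2.

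The only constants of $U$ are those in $A$, so $A$-maps from $U$ are homomorphisms. Hence $U$ is a universal solution, and it has at most $s$ values. ∎

### 5.2 Proof of Theorem 3.3

Part 1 was proved in Section 4. For part 2, let $I$ be solvable, so that its XR-certain answers are its certain answers. If $I$ is empty, then the empty instance is a universal solution.

Otherwise, let $\mathcal F$ consist of the instances $J_N$, for $N$ a stable model of $\Pi\cup I$, together with the instance of all target facts over $\mathrm{adom}(I)$. The latter satisfies every UCQ at every tuple over $\mathrm{adom}(I)$, and serves only to make $\mathcal F$ nonempty. Each member of $\mathcal F$ has at most $(n+c)^\ell$ values. By (1), Lemma 5.1 applies and gives part 2.

Finally, $(n+c)^\ell\le(n+2)^k$ for all $n$ once $k$ is large enough, so the two parts give the equivalence. ∎

*Remark.* Lemma 5.1 does not mention logic programs. The converse thus holds for any method that answers all UCQs by evaluating them on a query-independent family of target instances of polynomial size.

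## 6 Disjunction-Free Rewritability

In Section 4, disjunction served only to verify that $I'\cup\{t\}$ has no solution. We now study when this can be done by guessing a certificate.

### 6.1 Certificates of Unsolvability

Say that $\mathcal M$ has a *$k$-bounded chase* if every source instance has some finite chase, successful or failing, that creates at most $(n+2)^k$ nulls. Such a mapping is $k$-bounded. Any termination criterion that guarantees a chase of polynomial length implies this property for some $k$.

**Theorem 6.1.**

1. *A schema mapping has a disjunction-free uniform rewriting that exhibits repairs if and only if it is polynomially bounded and its set of solvable instances is in coNP.*
2. *From $\mathcal M$ and a number $k$ in unary, one can construct in polynomial time a disjunction-free program that is such a rewriting, of dimension $k+1$, whenever $\mathcal M$ has a $k$-bounded chase.*

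*Proof.* Suppose that a rewriting as in part 1 exists. The mapping is polynomially bounded by Theorem 3.3. An instance $I$ is unsolvable if and only if, in some stable model, the relations $S^{in}$ differ from $I$. This is an NP condition, because stability for a fixed disjunction-free program can be checked in polynomial time.

For the two constructions, keep the first part of the program of Section 4.2. We replace the second part by disjunction-free rules that admit an extension exactly when every $I'\cup\{t\}$ with $t\in I\setminus I'$ is unsolvable. The proof at the end of Section 4 then applies unchanged. All new relations are indexed by a source symbol $S$ and have parameters $\mathbf z$. All new rules have $S^{out}(\mathbf z)$ in the body and restrict their variables to $D$. Thus the deleted facts are treated independently.

*Part 1.* By Fagin's theorem [8], every isomorphism-closed NP class of finite structures is definable in existential second-order logic. So there is a sentence $\exists X_1\cdots\exists X_p\,\chi$, with $\chi$ first-order, that defines the finite $\mathbf S$-structures whose set of facts is unsolvable. Guess relations $X_i(\mathbf z,\cdot)$ over $D$, and define the complements of the $R_S(\mathbf z,\cdot)$ by stratified negation. Evaluate $\chi$ by Lemma 4.1, and add the constraint $\leftarrow S^{out}(\mathbf z),\neg P_\chi(\mathbf z)$.

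*Part 2.* We guess the nulls used by a failing chase. To ease notation, we suppress $S$ and $\mathbf z$. Source atoms now refer to the relations $R_S$, and each $T^\sharp$ refers to a fresh copy. The rules are as follows.

- For each translated tgd $\sigma:\phi(\mathbf x)\to\exists\mathbf u_1\cdots\exists\mathbf u_p\,\psi$ in $\Phi$ and each $j\le p$, guess a relation $W_{\sigma,j}(\mathbf x,\mathbf u)$, where $\mathbf u$ ranges over the $\ell$-tuples that begin with $0$. Polynomially many constraints forbid the same $\mathbf u$ from occurring with two different triples $(\sigma,j,\mathbf x)$.
- For each such $\sigma$ and each atom $\alpha$ of $\psi$, add
$$\alpha\leftarrow\phi(\mathbf x),W_{\sigma,1}(\mathbf x,\mathbf u_1),\dots,W_{\sigma,p}(\mathbf x,\mathbf u_p).$$
- For each translated egd $\phi\to\mathbf u=\mathbf v$, add $E(\mathbf u,\mathbf v)\leftarrow\phi$ and $E(\mathbf v,\mathbf u)\leftarrow\phi$.
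- For each position of each $T$, add $T^\sharp(\dots,\mathbf v,\dots)\leftarrow T^\sharp(\dots,\mathbf u,\dots),E(\mathbf u,\mathbf v)$.
- Add $\mathrm{Fail}\leftarrow E(\hat x,\hat y),\mathrm{Adom}(x),\mathrm{Adom}(y),x\ne y$ and the constraint $\leftarrow\neg\mathrm{Fail}$.

We must show that $\mathrm{Fail}$ is derived for some admissible guess if and only if $I'\cup\{t\}$ is unsolvable.

If the instance is unsolvable, then it has a failing chase that creates at most $(n+2)^k$ nulls. Encode these nulls by distinct tuples that begin with $0$. Let the relations $W$ record, for each null, the tgd, existential variable, and body match that created it. This guess is admissible. By induction on the chase, the encoding of every fact that ever occurs is derived; an egd step is simulated one position at a time. The failing step then yields $\mathrm{Fail}$.

Conversely, let $J$ be a solution, and fix witnesses in $J$ for every match of the body of a tgd. Given an admissible guess, we follow a derivation and build a map $h$ on $\ell$-tuples, starting from $h(\hat a)=a$ for $a\in\mathrm{adom}(I)$. We maintain that $h$ sends derived $T^\sharp$-atoms to facts of $J$, and that $h(\mathbf u)=h(\mathbf v)$ for every derived atom $E(\mathbf u,\mathbf v)$.

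When a tgd rule is applied, its body yields a match in $I'\cup\{t\}$ or, through $h$, in $J$. Send $\mathbf u_1,\dots,\mathbf u_p$ to the witnesses fixed for this match. This agrees with any earlier definition, because $\mathbf u_j$ determines its triple $(\sigma,j,\mathbf x)$. The other rules introduce no new tuples, and they preserve the invariant because $J$ satisfies the egds. Hence $E(\hat a,\hat b)$ is never derived for distinct $a,b\in\mathrm{adom}(I)$. ∎

### 6.2 Weakly Acyclic Mappings

**Corollary 6.2.** *From a weakly acyclic schema mapping of size $m$ and rank $r$, one can construct in time $(2m)^{O(r+1)}$ a disjunction-free uniform rewriting that exhibits repairs.*

*Proof.* We make the exponent in the counting argument of [3] explicit. Assign *levels* to the values of a chase. Level $0$ goes to the constants and to the nulls created by s-t tgds or by tgds with empty frontier. Any other null, created for a variable $y$, receives the least rank of a head position of $y$. In an egd step between two nulls, keep one of least level.

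By induction on the chase, a value in a position of rank $i$ has level at most $i$. Because of the special edges, a null of level $i\ge1$ is created from frontier values of level less than $i$. Moreover, a tgd is applied at most once to each tuple of frontier values: its head remains satisfied as long as these values survive, and a replaced null never returns.

It follows that at most $n+m(n+1)^m\le(n+2)^{2m}$ values of level $0$ ever occur. If $B\ge2$ bounds the number of values of level less than $i$, then at most $B+mB^m\le B^{2m}$ values have level at most $i$. So the chase creates at most $(n+2)^k$ nulls, where $k=(2m)^{r+1}$. It terminates, since each egd step removes a null for good and each tgd step adds a fact. Now apply part 2 of Theorem 6.1. ∎

The bound is polynomial for fixed rank and singly exponential in general. The construction in [1] has a relation symbol for each tuple of term skeletons of bounded depth, and the number of these is doubly exponential in the rank. For uniform rewritings, one exponential has to remain.

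**Proposition 6.3.** *For every $r\ge1$, there is a weakly acyclic mapping with $O(r)$ atoms, each of arity at most three, all of whose uniform rewritings have dimension at least $2^r$.*

*Proof.* Take the s-t tgd $P(x)\to P_0(x)$ and, for $0\le i<r$, the target tgds
$$P_i(x)\wedge P_i(y)\to\exists z\,(C_i(x,y,z)\wedge P_{i+1}(z)).$$
Let $J$ be the solution in which $P_i$ holds the complete ordered binary trees of depth $i$ with leaves labeled by source constants, and $C_i$ joins two trees. By induction on $i$, a homomorphism from any solution to $J$ maps $P_i$ onto $P_i$. So every universal solution has at least $n^{2^r}$ values. Part 2 of Theorem 3.3 gives $n^{2^r}\le(n+c)^\ell$ for all $n$, whence $\ell\ge2^r$. ∎

The result of [1] is also stated for weakly acyclic *second-order* tgds. These are existentially quantified conjunctions of clauses $\phi\wedge\alpha\to\psi$, where $\phi$ consists of relational atoms over variables, $\alpha$ consists of equalities between terms, and $\psi$ may contain function terms. Special edges now lead from the body positions of a variable to the head positions of the compound terms containing it. Disjunction can be removed in this case as well.

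**Corollary 6.4.** *Every weakly acyclic mapping specified by second-order tgds and target egds has a disjunction-free uniform rewriting that exhibits repairs.*

*Proof.* As in [1], copy the source relations to the target, so that all second-order tgds become target constraints. Rename their function symbols apart. For each clause and each of its compound subterms $\tau$, with variables $\mathbf x_\tau$, add a new relation $V_\tau$ and the tgd $\phi\to\exists y\,V_\tau(\mathbf x_\tau,y)$.

Let $\phi^*$ be $\phi$ together with all atoms $V_\tau(\mathbf x_\tau,y_\tau)$ of the clause, and put $y_x=x$ for variables. Replace the clause by $\phi^*\wedge\alpha^*\to\psi^*$, where each term $\tau$ has become $y_\tau$. For all subterms $\tau=f(\tau_1,\dots,\tau_p)$ and $\rho=f(\rho_1,\dots,\rho_p)$ of two variable-disjoint copies of clauses, with bodies $\phi_1^*$ and $\phi_2^*$, add the egd
$$\phi_1^*\wedge\phi_2^*\wedge\textstyle\bigwedge_i y_{\tau_i}=y_{\rho_i}\to y_\tau=y_\rho.$$
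Remove the equalities in bodies by identifying variables.

A solution for the original mapping expands to one for the new mapping by recording the values of terms. Conversely, the new egds make the recorded values into partial functions, and any total extensions of these witness the second-order tgds. So the two mappings have the same source repairs and the same XR-certain answers over $\mathbf T$.

Give a null created for $V_\tau$ the level $\lambda_\tau$, defined as one more than the largest rank of a position of $\mathbf x_\tau$ in $\phi$, or $0$ if $\mathbf x_\tau$ is empty. Ranks refer to the dependency graph of the second-order tgds. A head position holding $\tau$ has rank at least $\lambda_\tau$. Hence, as before, a value in a position of rank $i$ has level at most $i$, and a value in the last position of $V_\tau$ has level at most $\lambda_\tau$. The count in Corollary 6.2 shows that the new mapping has a $k$-bounded chase for some $k$, and Theorem 6.1 applies. ∎

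### 6.3 A Mapping That Needs Disjunction

One might expect small universal solutions to make solvability tractable, in which case disjunction could always be removed. The next theorem shows otherwise.

**Theorem 6.5.** *There is a $1$-bounded schema mapping $\mathcal M^*$ for which solvability is NP-complete, and for which deciding the XR-certain answer of a fixed one-atom Boolean query is $\Pi_2^p$-complete.*

The mapping performs a depth-first search for a satisfying assignment, and an egd merges all refuted nodes into one. Only the successful branch and one refuted node remain. The refuted node is supplied with enough facts to be its own witness, a device akin to the critical instance of [10] and to the way the chase is stopped in [13].

The source relations are $\mathrm{Start}(i)$, $\mathrm{Step}(i,j,p,p')$, $\mathrm{Clause}(l_1,l_2,l_3)$, and $\mathrm{Pick}(x,l)$. A $\mathrm{Step}$-fact tells the search to make $p$ or $p'$ false and to move from stage $i$ to stage $j$. A $\mathrm{Pick}$-fact makes $l$ false from the outset.

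The s-t tgds copy each source relation to a primed target relation, and each source value to a unary relation $\mathrm{Val}$. The target has *key egds*, which say that $\mathrm{Start}'$ has at most one element and that the first attribute is a key of $\mathrm{Step}'$ and of $\mathrm{Pick}'$. The remaining target dependencies are listed below. Read $F(u,l)$ as "$l$ is false at node $u$".

1. $\mathrm{Step}'(i,j,p,p')\to \mathrm{Lt}(i,j)$, and $\mathrm{Lt}(i,j)\wedge \mathrm{Lt}(j,j')\to \mathrm{Lt}(i,j')$.
2. $\mathrm{Lt}(i,i)\wedge \mathrm{Root}(u)\to \mathrm{Dead}(u)$.
3. $\mathrm{Start}'(i)\to\exists u,d\,(\mathrm{Root}(u)\wedge \mathrm{At}(u,i)\wedge \mathrm{Dead}(d))$.
4. $\mathrm{Root}(u)\wedge \mathrm{Pick}'(x,l)\to F(u,l)$.
5. $\mathrm{At}(u,i)\wedge \mathrm{Step}'(i,j,p,p')\to\exists v\,(\mathrm{Left}(u,v)\wedge \mathrm{At}(v,j)\wedge F(v,p))$.
6. $\mathrm{At}(u,i)\wedge \mathrm{Step}'(i,j,p,p')\wedge \mathrm{Left}(u,v)\wedge \mathrm{Dead}(v)\to\exists w\,(\mathrm{Right}(u,w)\wedge \mathrm{At}(w,j)\wedge F(w,p'))$.
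7. $F(u,l)\wedge \mathrm{Left}(u,v)\to F(v,l)$, and likewise for $\mathrm{Right}$.
8. $\mathrm{Clause}'(l_1,l_2,l_3)\wedge F(u,l_1)\wedge F(u,l_2)\wedge F(u,l_3)\to \mathrm{Dead}(u)$.
9. $\mathrm{Right}(u,w)\wedge \mathrm{Dead}(w)\to \mathrm{Dead}(u)$.
10. $\mathrm{Dead}(u)\wedge \mathrm{Dead}(v)\to u=v$.
11. $\mathrm{Dead}(u)\wedge \mathrm{Val}(x)\to \mathrm{At}(u,x)\wedge F(u,x)\wedge \mathrm{Left}(u,u)\wedge \mathrm{Right}(u,u)$.
12. $\mathrm{Root}(u)\wedge \mathrm{Dead}(u)\wedge \mathrm{Val}(x)\wedge \mathrm{Val}(y)\to x=y$.

We refer to these as d1–d12. Boundedness concerns all source instances, so we must also analyze those that encode no formula.

Call $I$ *regular* if it satisfies the keys, contains a fact $\mathrm{Start}(i_0)$, and has no cycle in the graph formed by the first two attributes of $\mathrm{Step}$. A regular instance has a unique maximal path of facts $\mathrm{Step}(i_{j-1},i_j,p_j,p_j')$, $1\le j\le L$, starting at $i_0$, and $L<n$. For a binary string $\beta$ of length at most $L$, put
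$$F_\beta=\{l:\mathrm{Pick}(x,l)\in I\text{ for some }x\}\cup\{p_j:\beta_j=0\}\cup\{p'_j:\beta_j=1\}.$$
A string $\beta$ of length $L$ is *good* if no $\mathrm{Clause}$-fact of $I$ has all three entries in $F_\beta$.

**Lemma 6.6.** *Every solvable source instance of $\mathcal M^*$ has a universal solution with at most $n+1$ nulls. An instance that satisfies the keys and has no $\mathrm{Start}$-fact has a solution in which $\mathrm{Root}$ is empty. A regular instance with $n\ge2$ is solvable if and only if it has a good string.*

*Proof.* An instance that violates a key is unsolvable, so assume that $I$ satisfies the keys. Let $J_0$ consist of the primed copy of $I$, the facts $\mathrm{Val}(a)$ for $a\in\mathrm{adom}(I)$, and the $\mathrm{Lt}$-facts generated by d1. Every solution contains $J_0$. If $I$ has no $\mathrm{Start}$-fact, then $J_0$ is itself a solution, and hence is universal.

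From now on, let $\mathrm{Start}(i_0)\in I$. For a null $d$, put
$$Z(d)=\{\mathrm{Dead}(d),\mathrm{Left}(d,d),\mathrm{Right}(d,d)\}\cup\{\mathrm{At}(d,a),F(d,a):a\in\mathrm{adom}(I)\}.$$
For regular $I$, say that a value $u$ of a solution *realizes* a string $\beta$ of length $j$ if $\mathrm{At}(u,i_j)$ holds and $F(u,l)$ holds for all $l\in F_\beta$. By d4, the root supplied by d3 realizes the empty string.

*Claim: In every solution, a value $u$ that realizes a string $\beta$ with no good extension is dead.*

We use downward induction on the length of $\beta$. For length $L$, apply d8. For a shorter string, d5 and d7 give a left child of $u$ that realizes $\beta0$ and is dead by induction. Then d6 and d7 give a right child that realizes $\beta1$ and is dead as well. By d9, $u$ is dead.

*Case 1: $I$ is not regular, or has no good string.* By d2 or the claim, every solution has a dead root. If $n\ge2$, then d12 shows that there is no solution. If $n=1$, then $J_0\cup Z(d)\cup\{\mathrm{Root}(d)\}$ is a solution, with $d$ witnessing all existential variables. It is universal by d11.

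*Case 2: $I$ is regular and has a good string.* Let $\alpha$ be the lexicographically first good string. Take nulls $u_0,\dots,u_L,d$. Let $U$ consist of $J_0$, $Z(d)$, $\mathrm{Root}(u_0)$, and the following facts:

- $\mathrm{At}(u_j,i_j)$ and $F(u_j,l)$ for $0\le j\le L$ and $l\in F_{\alpha_1\cdots\alpha_j}$;
- $\mathrm{Left}(u_{j-1},u_j)$ whenever $\alpha_j=0$;
- $\mathrm{Left}(u_{j-1},d)$ and $\mathrm{Right}(u_{j-1},u_j)$ whenever $\alpha_j=1$.

We check that $U$ is a solution. The keys and d1, d3, d4, d10, d11 hold by construction, and the bodies of d2 and d12 have no match. In d5 and d6, the null $d$ is its own witness. The only step that applies to $u_{j-1}$ is the $j$-th, for which the children listed above are witnesses, and no step applies to $u_L$. Dependency d7 holds because the $F$-sets grow along the branch and that of $d$ is $\mathrm{adom}(I)$. Since $\alpha$ is good, the body of d8 can match only at $d$. The body of d9 matches only at $(d,d)$.

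Now let $J$ be any solution. Let $v_0$ and $e$ be the root and the dead value supplied by d3. Suppose that $v_{j-1}$ realizes $\beta=\alpha_1\cdots\alpha_{j-1}$. By d5 and d7, it has a left child $v$ that realizes $\beta0$.

- If $\alpha_j=0$, put $v_j=v$.
- If $\alpha_j=1$, then $\beta0$ has no good extension, by the choice of $\alpha$. So $v$ is dead, and $v=e$ by d10. By d6 and d7, $v_{j-1}$ has a right child $v_j$ that realizes $\beta1$.

The map $u_j\mapsto v_j$, $d\mapsto e$ is a homomorphism from $U$ to $J$, where the facts of $Z(d)$ are preserved by d11. Thus $U$ is universal, and it has $L+2\le n+1$ nulls. ∎

*Proof of Theorem 6.5.* By Lemma 6.6, $\mathcal M^*$ is $1$-bounded, so solvability is in NP. Let $q=\exists u\,\mathrm{Root}(u)$. Its XR-certain answer can be decided in $\Pi_2^p$, by Theorem 3.3 and the $\Pi_2^p$ bound for cautious reasoning with a fixed DLP [6]. By d3 and Lemma 6.6, $q$ is XR-certain if and only if every source repair contains a $\mathrm{Start}$-fact.

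Deciding the truth of $\Psi=\forall x_1\cdots x_s\,\exists y_1\cdots y_h\,\varphi$, with $\varphi$ in 3-CNF and $h\ge1$, is $\Pi_2^p$-complete [20]. Use the literals and new symbols $i_0,\dots,i_h$ as constants. Let $I_\Psi$ consist of:

- the fact $t=\mathrm{Start}(i_0)$;
- $\mathrm{Step}(i_{j-1},i_j,y_j,\neg y_j)$ for $1\le j\le h$;
- a $\mathrm{Clause}$-fact for each clause of $\varphi$;
- $\mathrm{Pick}(x_j,x_j)$ and $\mathrm{Pick}(x_j,\neg x_j)$ for $1\le j\le s$.

For $s=0$, the good strings are the satisfying assignments of $\varphi$, so solvability is NP-hard. For general $s$, we show that $\Psi$ is false if and only if some source repair of $I_\Psi$ omits $t$.

Suppose that an assignment $\gamma$ to the $x_j$ has no extension satisfying $\varphi$. Let $I'$ contain all $\mathrm{Step}$- and $\mathrm{Clause}$-facts, and those facts $\mathrm{Pick}(x_j,l)$ in which $l$ is false under $\gamma$. It is solvable, since it satisfies the keys and omits $t$. Adding another $\mathrm{Pick}$-fact violates a key. Adding $t$ gives a regular instance with at least two constants and no good string. So $I'$ is a source repair that omits $t$.

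Conversely, suppose that $\Psi$ is true, and let $I'\subseteq I_\Psi$ be solvable with $t\notin I'$. By the key on $\mathrm{Pick}$, some assignment to the $x_j$ makes all literals picked in $I'$ false. Extend it to a satisfying assignment of $\varphi$. The instance $I'\cup\{t\}$ is regular, with a path of some length $L\le h$. If $\beta$ lists the values of $y_1,\dots,y_L$, then all literals in $F_\beta$ are false, so $\beta$ is good. By Case 2 of Lemma 6.6, $I'\cup\{t\}$ is solvable. Hence $I'$ is not a source repair. ∎

**Corollary 6.7.** *Unless NP = coNP, the XR-certain answer of $\exists u\,\mathrm{Root}(u)$ with respect to $\mathcal M^*$ cannot be expressed by cautious reasoning over any disjunction-free program, even one designed for this query. Under the same assumption, it is not the XR-certain answer of any UCQ with respect to a weakly acyclic mapping.*

*Proof.* Both formalisms have data complexity in coNP [9, 1], and $\Pi_2^p\subseteq\mathrm{coNP}$ implies NP = coNP. ∎

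## 7 Concluding Remarks

For mappings specified by tgds and egds, the XR-certain answers have a uniform rewriting exactly when solvable instances have universal solutions of polynomial size. Weakly acyclic mappings lie in a part of this class for which disjunction is unnecessary, whereas the class as a whole attains the full data complexity of disjunctive programs.

Polynomial boundedness is a semantic condition, and our construction has to be given the exponent. It would be useful to have decidable sufficient criteria that do not rely on a short chase. In addition, Lemma 5.1 uses unions of conjunctive queries, and we leave open which mappings have a uniform rewriting for conjunctive queries alone.
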